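# Lower Bounds For Quantifier Elimination With Structural Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A D-sequent records that a clause of a formula $\exists X[F]$ is redundant in a subspace. Goldberg equipped D-sequents with order constraints so that a Quantifier Elimination (QE) algorithm can store and re-use them. We prove limits on what re-use can achieve. We construct Horn formulas with $N$ three-literal clauses where $\exists X[F]$ is identically true and branching with unit propagation never meets a conflict. For a constant $\varepsilon>0$, performing QE on them by the D-sequent rules takes $2^{\Theta(N)}$ D-sequents if at most $\varepsilon N$ implied clauses are added. The lower bound allows unlimited re-use and holds even if all order constraints are ignored. It follows from a general bound that is exponential in the treewidth of a graph. For derivations that add no clauses, we also prove the bound $(3/2)^n$ on circuit formulas of size $O(n)$ and pathwidth at most four. These have no conflicts if free variables are decided first. Finally, for derivations that respect order constraints but may add arbitrary implied clauses, we prove the bound $2^{N^{\Omega(1)}}$ on a third family.

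## 1 Introduction

The Quantifier Elimination (QE) problem asks for a quantifier-free formula equivalent to $\exists X[F(X,Y)]$, where $F$ is in CNF. The algorithm DCDS of Goldberg and Manolios [7] solves it by adding implied clauses to $F$ until all clauses with quantified variables can be proved redundant. Redundancy in a subspace is recorded by a *D-sequent*. DCDS discards a D-sequent once it has been used. In [5], Goldberg attached an *order constraint* to every D-sequent and proposed the algorithm DCDS⁺, which re-uses D-sequents whose order constraints are consistent. This is called structural learning. It was carried over to partial QE in [6].

How far can structural learning be improved? Two lower bounds are immediate. The output of QE may be large, and if $F$ is unsatisfiable, a solver that learns resolvents has to build a resolution refutation. Neither bound involves D-sequents. To test D-sequents, one needs formulas where the output is trivial and the whole task is to prove redundancy.

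Our main example is a set of implications $y_{ab}\wedge x_a\Rightarrow x_b$, one for each arc $(a,b)$ of a directed graph. Setting every $x_a$ to 1 satisfies all of them. Now take an assignment that falsifies only the clause of $(a,b)$. To prove this clause redundant, the rules flip $x_a$ or $x_b$. This may falsify the clause of an adjacent arc, which then has to be treated in the same way. A derivation must show that the process stops. Order constraints are of no help, since all other clauses are satisfied at every moment. So progress has to be recorded in the subspaces of D-sequents, and on a highly connected graph exponentially many subspaces are needed.

We obtain three results. First, the implications built from a graph of treewidth $w$ require $2^{\Omega(w-r)}$ D-sequents when $r$ implied clauses are added (Section 5). On expanders this gives the tight bound $2^{\Theta(N)}$ for $r\le\varepsilon N$. The formulas have no conflicts, so a solver that uses unit propagation and learns clauses only from conflicts has $r=0$. Such a solver needs exponential time even to prove one clause redundant. Second, if no clauses are added, small treewidth does not guarantee short derivations: a chain of $n$ controlled swaps requires $(3/2)^n$ D-sequents (Section 6). Both bounds hold with order constraints ignored. So they cannot be avoided by a better consistency test, a more precise join, or a better policy for storing D-sequents. Third, if order constraints are respected, a weaker exponential bound holds even when arbitrary implied clauses may be added (Section 7).

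We know of no earlier lower bounds for D-sequents other than the two immediate ones. The closest results concern refutations that *add* blocked clauses and their generalizations [4, 11, 16], whereas our formulas are satisfiable for every value of $Y$. Several of our tools are standard. Flipping a variable of a blocked clause is the usual argument for its redundancy [11]. Section 5 combines a random restriction [1] with an adversary argument [14] guided by the havens of Seymour and Thomas [15]. The resulting game resembles the entanglement game of Berwanger and Grädel [2]. Section 6 extracts a decision list for parity from a proof, an idea from QBF proof complexity [3]. Section 7 relies on the pigeonhole lower bound of [10, 13].

## 2 Basic Definitions

A formula is a set of non-tautological clauses. The sets $X$ and $Y$ hold the quantified and the free variables. An **$X$-clause** is a clause with a variable of $X$. Assignments may be partial, and a **point** assigns all of $X\cup Y$. We treat assignments as sets, and call two of them **compatible** if they agree on their common variables. By $F_q$ and $C_q$ we denote the formula $F$ and the clause $C$ simplified by assignment $q$. Two clauses are **resolvable on $v$** if they have opposite literals of $v$ and of no other variable.

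**Definition 1 ([5]).** A **D-sequent** is a record $(q,H)\to C$. The assignment $q$ is its **conditional**, the clause $C$ is its **target**, and the set of clauses $H$, where $C\notin H$, is its **order constraint**. A set of D-sequents is **consistent** if their conditionals are pairwise compatible and the clauses can be ordered so that each target precedes all clauses of its order constraint.

The intended meaning is that $C$ is redundant in subspace $q$ while the clauses of $H$ are present.

**Definition 2.** A solver is **conflict-driven** if it has the following two properties.

- It assigns variables by unit propagation and by decisions, and makes a decision only when no unit clause is left.
- It adds a clause only after reaching in this way an assignment $q$ for which $F_q$ is unsatisfiable. We call such $q$ a **conflict**.

A solver may also visit the branch that falsifies a unit clause. This alone is not a conflict.

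## 3 Derivations Of D-sequents

In this section, we collect the rules of [5] into a proof system.

**Definition 3.** A **derivation** for $\exists X[F]$ is a sequence of steps. A step either adds to the current formula a clause over $X\cup Y$ implied by $F$, or produces a D-sequent over the clauses of the current formula by one of these rules.

1. *First kind.* Produce $(v=b,\emptyset)\to C$ if $v=b$ satisfies $C$.
2. *Second kind.* Produce $(q,\{B\})\to C$ if $B\ne C$ and every point that contains $q$ and falsifies $C$ also falsifies $B$.
3. *Third kind.* Let $v\in X$ be a variable of $C$, called the **pivot**. Let $C_1,\dots,C_k$ be all clauses of the current formula resolvable with $C$ on $v$. From consistent premises $(q_i,H_i)\to C_i$ produce $(\bigcup q_i,\ \bigcup H_i\setminus\{C\})\to C$, provided that $\bigcup q_i$ does not falsify the literal of $v$ in $C$.
4. *Join.* Let $q'$ and $q''$ disagree on exactly one variable $v$, and let $q$ be their union without the values of $v$. From $(q',H')\to C$ and $(q'',H'')\to C$ produce $(q,H'\cup H'')\to C$.
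5. *Substitution.* From consistent premises $(q',H')\to C'$ and $(q'',H'')\to C''$ with $C''\in H'$ produce $(q'\cup q'',\ (H'\setminus\{C''\})\cup H'')\to C'$.
6. *Weakening.* Enlarge the conditional or the order constraint of a premise.

Any earlier D-sequent may be used as a premise any number of times, also after new clauses have been added. The **size** of a derivation is the number of its D-sequents. A derivation is **complete** if it contains a consistent set of D-sequents with empty conditionals, one for every $X$-clause of the final formula.

Rules 1–5 cover Propositions 6–9 and 12 of [5], and Rule 6 covers its Proposition 5 and Lemma 5. Keeping D-sequents after adding clauses corresponds to Proposition 11 of [5], and completeness to the termination condition in its Remark 8.

**Remark 1.** The proviso in Rule 3 comes from Lemma 1 of [5], where the pivot is unassigned. Without it, one could derive $(x=0,\emptyset)\to x\vee y$ for $\exists x[(x\vee y)\wedge(\overline x\vee y)]$, and then join it with a D-sequent of the first kind to drop a clause that is not redundant.

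**Definition 4.** A **loose derivation** is defined like a derivation, but with order constraints omitted. Its D-sequents have the form $q\to C$, and consistency is replaced by compatibility of conditionals. Substitution then becomes a special case of weakening.

Erasing order constraints turns a derivation into a loose one of the same size. Loose derivations allow circular reasoning, and we use them only to make lower bounds stronger. None of our lower bounds assumes that the rules are sound, so they also hold if further side conditions are imposed.

## 4 Critical Points

**Definition 5.** A point $p$ is **critical** for a D-sequent $q\to C$ of a loose derivation if $q\subseteq p$ and $C$ is the only clause of the final formula falsified by $p$.

A critical point can be traced backward through the derivation.

**Proposition 1.** *Let $p$ be critical for a D-sequent $S$ of a loose derivation for $\exists X[F]$.*

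- *(a) $S$ is not of the first or second kind.*
- *(b) If $S$ is obtained by join or weakening, then $p$ is critical for a premise of $S$.*
- *(c) Let $S$ be of the third kind, and let $p'$ be obtained from $p$ by flipping the pivot. If $p'$ falsifies exactly one clause of the final formula, and this clause is in $F$, then $p'$ is critical for a premise of $S$.*

All proofs appear in the appendix.

## 5 Hard Horn Formulas

**Definition 6.** Let $G=(V,E)$ be a simple graph with at least one edge. Place four **nodes** over each vertex, and write $\hat a$ for the vertex under node $a$. An ordered pair of nodes $(a,b)$ is an **arc** if $\hat a\hat b\in E$. The formula $F_G$ has a quantified variable $x_a$ for each node. For each arc, it has a free variable $y_{ab}$ and the clause
$$C_{ab}=\overline y_{ab}\vee\overline x_a\vee x_b .$$

So $F_G$ is a Horn formula with $32|E|$ clauses. It is satisfied whenever all quantified variables are equal, and hence $\exists X[F_G]\equiv\mathit{true}$.

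**Proposition 2.** *A conflict-driven solver meets no conflict on $F_G$, whatever the order of its decisions. So it adds no clauses.*

The next proposition is our main result.

**Proposition 3.** *Let $G$ have treewidth $w$. Every complete loose derivation for $\exists X[F_G]$ that adds $r$ clauses has size at least*
$$(8/7)^{(w-r-3)/2}.$$
*If $G$ is connected and no clause is added, then deriving $\emptyset\to C$ for any one clause $C$ requires size at least $\frac1{16}(8/7)^{(w-3)/2}$.*

The exponent is optimal up to a factor of $O(\log|V|)$ when $r=0$.

**Proposition 4.** *Let $G$ have treewidth $w$. There is a complete derivation for $\exists X[F_G]$ that adds no clauses and has size at most $3\cdot2^h|F_G|$, where $h\le4|V|$ and $h=O(w\log|V|)$.*

There are infinitely many connected 3-regular graphs of treewidth $\Omega(|V|)$, for example expanders (see [9]). For them, $F_G$ has $N=48|V|$ clauses. Propositions 2–4 give the following.

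**Corollary 1.** *There are $\varepsilon>0$ and an infinite family of Horn formulas $F$ with $N$ three-literal clauses, each variable occurring at most 24 times, with the following properties.*

1. *$\exists X[F]\equiv\mathit{true}$.*
2. *Among complete derivations that add at most $\varepsilon N$ clauses, the smallest has size $2^{\Theta(N)}$. The same holds for loose derivations.*
3. *A conflict-driven solver that obtains its D-sequents by Rules 1–6 needs $2^{\Omega(N)}$ of them to prove any one clause redundant, even if it ignores order constraints.*

Item 3 applies to partial QE as well, where the task is to take one clause out of the scope of quantifiers [6, 8].

**Remark 2.** For loose derivations, some limit on $r$ is necessary. Let $v$ be a variable absent from $C$, and add $C\vee v$ and $C\vee\overline v$. Both are redundant because of $C$ by Rule 2, and $C$ is redundant because of them by Rules 2 and 4. So $2N$ added clauses give a circular loose derivation of size $5N$.

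## 6 Hard Circuits Of Constant Pathwidth

Corollary 1 leaves two hopes. Re-use might make QE efficient on formulas of small treewidth. Also, a solver could dispose of $F_G$ by noticing that one assignment to $X$ works for all values of $Y$. In this section, we rule out both as general remedies when no clauses are added.

**Definition 7.** The **witness rule** produces $q\to C$, for any clause $C$, if some assignment to $X$ satisfies $F$ together with every assignment to $Y$ compatible with $q$.

**Definition 8.** The formula $W_n$ has free variables $y_1,\dots,y_n$ and quantified variables $x_i^0,x_i^1$ for $0\le i\le n$. It consists of the unit clause $\overline{x_0^0}$, the output clause $C_{\mathrm{out}}=x_n^0\vee x_n^1$, and the two clauses expressing
$$(y_i=c)\ \Rightarrow\ (x_i^{\,d\oplus c}=x_{i-1}^{\,d})$$
for each $1\le i\le n$ and $c,d\in\{0,1\}$.

So $W_n$ describes two wires that cross at stage $i$ if $y_i=1$. It has $8n+2$ clauses. The sets $\{x_{i-1}^0,x_{i-1}^1,y_i,x_i^0,x_i^1\}$ form a path decomposition of width four.

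**Proposition 5.** *For every full assignment to $Y$, the formula $W_n$ has exactly one solution, and unit propagation finds it. So $\exists X[W_n]\equiv\mathit{true}$, and a conflict-driven solver that decides free variables first adds no clauses.*

**Proposition 6.** *Every loose derivation of $\emptyset\to C_{\mathrm{out}}$ for $\exists X[W_n]$ that adds no clauses has size at least $(3/2)^n$. This holds even if the witness rule is allowed.*

**Remark 3.** Deciding free variables first is the order used in [6, 8]. Other QE methods handle $W_n$ easily. Eliminating $x_i^0,x_i^1$ from stage $i$ and the clause $x_i^0\vee x_i^1$ leaves $x_{i-1}^0\vee x_{i-1}^1$, so working backward takes linear time. More generally, BDD-based elimination takes polynomial time at bounded pathwidth [12].

## 7 Adding Arbitrary Implied Clauses

We now remove all limits on added clauses. By Remark 2, order constraints must then be respected.

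**Definition 9.** Let $\mathit{PHP}_n$ be the usual unsatisfiable CNF over $Y$ stating that $n+1$ pigeons fit into $n$ holes. Choose $|X|=O(\log n)$ so that its clauses can be listed, with repetitions, as $K_j$, where $j$ ranges over the full assignments to $X$. Let $A_j$ be the clause over $X$ falsified only by $j$. The formula $P_n$ consists of the clauses $A_j\vee\overline\ell$ for all $j$ and all literals $\ell$ of $K_j$.

A point $(j,y)$ satisfies $P_n$ iff $y$ falsifies $K_j$. So $\exists X[P_n]\equiv\mathit{true}$. The size of $P_n$ is polynomial in $n$.

**Proposition 7.** *There is $\delta>0$ such that, for all large $n$, every complete derivation for $\exists X[P_n]$ has size at least $2^{n^\delta}$, whichever implied clauses it adds.*

We do not know whether a bound of the form $2^{\Omega(N)}$ holds for formulas of size $N$ with trivial output when added clauses are unrestricted.

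## Appendix

### Propositions of Section 4: Critical Points

**Proof of Proposition 1.** Let $S$ be $q\to C$.

(a) If $S$ is of the first kind, $p$ satisfies $C$. If it is of the second kind, $p$ falsifies a second clause. Both are impossible.

(b) The premises have target $C$. For weakening, $p$ contains the smaller conditional. For a join at $v$, it contains the conditional of the premise that agrees with $p$ on $v$.

(c) Let $v$ be the pivot and $B$ the clause falsified by $p'$. Since $p'$ satisfies $C$, we have $B\ne C$, and so $p$ satisfies $B$. Hence $B$ and $C$ have opposite literals of $v$, and all their other literals are false at $p$. So they are resolvable on $v$. As $B\in F$, the step has a premise $q'\to B$ with $q'\subseteq q$.

The conditional $q$ does not falsify the literal of $v$ in $C$, by the proviso of Rule 3. It does not satisfy this literal either, since $q\subseteq p$. So $q$ does not assign $v$, and $q'\subseteq p'$. □

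### Propositions of Section 5: Hard Horn Formulas

**Proof of Proposition 2.** Suppose $(F_G)_q$ has no empty clause and no unit clause. We show that $q$ together with any one decision extends to a solution. Since unit propagation preserves satisfiability, the claim then follows by induction on the number of decisions.

Every clause not satisfied by $q$ has at least two unassigned variables. Set the unassigned free variables to 0 and the unassigned quantified variables to a common value $c$. Such a clause $C_{ab}$ becomes satisfied, either by $y_{ab}=0$ or by $x_a=x_b$. As $c$ is arbitrary, this covers all decisions except $y_{ab}=1$.

The variable $y_{ab}$ occurs only in $C_{ab}$. If $q$ does not satisfy $C_{ab}$, this clause has an unassigned quantified variable. Choose $c$ to satisfy its literal. Then $y_{ab}$ can be changed to 1. □

To prove Proposition 3, fix a loose derivation of size $s$ that adds $r$ clauses. Put $t=w-r-3$. The bound is trivial for $t\le0$, so assume that $t\ge1$ and $s<(8/7)^{t/2}$. We will show that the derivation is not complete.

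Every added clause contains a literal $\overline y_{ab}$. Otherwise it is falsified by a point where all free variables are 0, and such a point satisfies $F_G$. For each added clause, pick one such literal and delete $\hat a$ from $G$. The remaining graph $G'$ has treewidth at least $t+3$.

For nodes $a,b$ over $G'$, we say that $x_a$ **touches** $\hat a$, and that $y_{ab}$ touches $\hat a$ and $\hat b$. All other variables touch nothing. An assignment touches the vertices touched by its variables.

Define a random assignment $\rho$ as follows, making all choices independently.

- Variables that touch nothing get the value 0.
- Over each vertex of $G'$, choose uniformly one *0-node* and a different *1-node*, and set their variables to 0 and 1. The other two nodes are **live**. An arc is live if both its ends are live.
- Toss a fair coin for each arc $(a,b)$ over $G'$. If $a$ is a 0-node or $b$ is a 1-node, set $y_{ab}$ to the coin. For every other arc that is not live, set $y_{ab}=0$.

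Only the variables of live nodes and live arcs remain unassigned. The assignment $\rho$ satisfies all added clauses, and the clauses of all arcs that are not live.

**Lemma 1.** *For some outcome of $\rho$, every conditional of the derivation compatible with $\rho$ touches at most $t-1$ vertices.*

*Proof.* Let $q$ touch at least $t$ vertices. Take an inclusion-minimal set $M$ of its variables that touches the same vertices. Then $|M|\ge t/2$. By minimality, each member of $M$ has its own vertex, touched by no other member. To each member we attach an event that makes $\rho$ contradict $q$.

- For $x_a$, the event is that $a$ is the 0-node or the 1-node, whichever disagrees with $q$. Its probability is $1/4$.
- For $y_{ab}$ with own vertex $\hat a$, the event is that $a$ is the 0-node and the coin of $(a,b)$ disagrees with $q$. Its probability is $1/8$.
- For $y_{ab}$ with own vertex $\hat b$, use instead that $b$ is the 1-node. The probability is again $1/8$.

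These events depend on disjoint sets of independent choices. So $q$ is compatible with $\rho$ with probability at most $(7/8)^{t/2}$. Since $s(7/8)^{t/2}<1$, the union bound gives the claim. □

Fix such a $\rho$. We use the following form of the theorem of Seymour and Thomas [15]. *If a graph has treewidth at least $k$, then one can assign to every set $T$ of at most $k$ vertices a connected component $\beta(T)$ of the graph with $T$ deleted, so that $T\subseteq T'$ implies $\beta(T')\subseteq\beta(T)$.* Fix such a $\beta$ for $G'$ and $k=t+3$.

A live arc is **on** at a point if its variable is 1. For $|T|\le t+3$, call a point $p\supseteq\rho$ **$T$-good for** a live arc $(a,b)$ if the following hold.

1. $C_{ab}$ is the only clause falsified by $p$.
2. Every live node is entered by at most one on-arc and left by at most one on-arc.
3. There is a simple directed path $a^*,\dots,a,b,\dots,b^*$ of on-arcs, with $a^*$ and $b^*$ over $\beta(T)$. The quantified variables are 1 on $a^*,\dots,a$ and 0 on $b,\dots,b^*$. We allow $a^*=a$ and $b^*=b$.

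If $T\subseteq T'$, then every $T'$-good point is $T$-good. The next lemma goes in the other direction.

**Lemma 2.** *Let $T\subseteq T'$ and $|T'|\le t+3$, and let $p$ be $T$-good for $(a,b)$. There is a point $p'$ that is $T'$-good for $(a,b)$ and agrees with $p$ on every variable that touches no vertex outside $T$. If $a$ and $b$ lie over $T$, then $p'$ has the same on-arc entering $a$ and the same on-arc leaving $b$ as $p$.*

*Proof.* Shorten the path of condition 3 at both ends, so that $a^*$ and $b^*$ are its only nodes over $\beta(T)$. Keep the arcs of this path, and keep the on-arcs with both ends over $T$. Switch off all other live arcs. Since $\beta(T)$ is disjoint from $T$, no on-arc now enters $a^*$ or leaves $b^*$. No other node over $\beta(T)$ meets an on-arc.

Over each vertex of $\beta(T)$, color one live node 0 and the other 1. Since $a^*\ne b^*$, we can do this so that $a^*$ has color 1 and $b^*$ has color 0.

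The set $\beta(T)$ is connected and contains $\beta(T')$. So there is a simple directed path through nodes of color 1 from a node over $\beta(T')$ to $a^*$. Likewise, there is one through nodes of color 0 from $b^*$ to a node over $\beta(T')$. Either path may be a single node. Switch on the arcs of both paths, and set the variable of each of their nodes to its color. Call the resulting point $p'$.

The two new paths are disjoint, and they meet the kept arcs only at $a^*$ and $b^*$. So conditions 2 and 3 hold for $T'$. The ends of the kept arcs have their old values, and the two ends of each new arc have equal values. So condition 1 holds. We changed no variable of $\rho$ and no variable that touches only vertices of $T$.

Finally, if $a$ and $b$ lie over $T$, then $a\ne a^*$ and $b\ne b^*$. So the arc entering $a$ and the arc leaving $b$ belong to the shortened path and are kept. □

**Proof of Proposition 3.** Let $S$ be a D-sequent $q\to C_{ab}$, where $(a,b)$ is live and $q$ is compatible with $\rho$. Let $T(S)$ consist of $\hat a$, $\hat b$ and the vertices touched by $q$. By Lemma 1, $|T(S)|\le t+1$. Call $S$ **bad** if some point containing $q$ is $T(S)$-good for $(a,b)$. Such a point is critical for $S$.

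We claim that the derivation has no bad D-sequent. Otherwise, let $S$ be the earliest one, let $p$ be a point showing that it is bad, and put $T=T(S)$. By Proposition 1(a), one of the following cases occurs.

- *$S$ is obtained by weakening.* Its premise $S'$ has $T(S')\subseteq T$. So $p$ shows that $S'$ is bad.

- *$S$ is obtained by a join at $v$.* Let $T'$ be $T$ together with the vertices touched by $v$. Then $|T'|\le t+3$. Lemma 2 gives a $T'$-good point $p'$ that still contains $q$. By Proposition 1(b), $p'$ is critical for a premise $S'$. Since $T(S')\subseteq T'$, this premise is bad.

- *$S$ is of the third kind with pivot $x_b$.* The node $b$ lies over $T$, so the path of $p$ continues with an arc $(b,c)$. Put $T'=T\cup\{\hat c\}$. Lemma 2 gives a $T'$-good point $p'\supseteq q$ at which $(b,c)$ is on. By condition 2, the path of $p'$ also continues with $(b,c)$, and so $x_c=0$ at $p'$.

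  Flip $x_b$ to 1 to obtain $p''$. This satisfies $C_{ab}$ and falsifies $C_{bc}$. It falsifies nothing else, since $(b,c)$ is the only on-arc leaving $b$ and $p''\supseteq\rho$. The same path shows that $p''$ is $T'$-good for $(b,c)$. By Proposition 1(c), $p''$ is critical for a premise $S'$. This premise has target $C_{bc}$ and a conditional contained in $q$. So $T(S')\subseteq T'$, and $S'$ is bad.

- *$S$ is of the third kind with pivot $x_a$.* Argue in the same way with the on-arc $(c,a)$ entering $a$. Here $x_c=1$, and flipping $x_a$ to 0 makes $C_{ca}$ the only falsified clause.

Each case gives an earlier bad D-sequent, which proves the claim.

For any vertex $z\in\beta(\emptyset)$, the non-empty set $\beta(\{z\})\subseteq\beta(\emptyset)$ avoids $z$. So the connected set $\beta(\emptyset)$ has at least two vertices and contains an edge. Take any such edge $uv$, and live nodes $a$ over $u$ and $b$ over $v$. Extend $\rho$ by $y_{ab}=x_a=1$ and by 0 elsewhere. This point is $\emptyset$-good for $(a,b)$, so Lemma 2 gives a $\{u,v\}$-good point. Hence $\emptyset\to C_{ab}$ would be bad. It is therefore absent, and the derivation is not complete.

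For the second statement, let $G$ be connected and $r=0$. Then $\beta(\emptyset)=V$, so $uv$ above can be any edge. Permuting the nodes over a vertex is a symmetry of $F_G$. So a derivation of size $s$ for one arc from $u$ to $v$ yields a derivation of size at most $16s$ for all 16 arcs from $u$ to $v$. One of these arcs is live for any $\rho$. The argument above then gives $16s\ge(8/7)^{(w-3)/2}$. □

**Proof of Proposition 4.** Take a rooted forest on the nodes, with $h$ levels, in which one end of every arc is an ancestor of the other. A single path gives $h=4|V|$. Splitting $G$ recursively by balanced separators of at most $w+1$ vertices gives $h=O(w\log|V|)$. Use the better of the two. We count each node as its own ancestor.

For a set $U$ of nodes, let $1_U$ set their variables to 1. Let the weight of $U$ be $\sum_{c\in U}2^{-\mathrm{depth}(c)}$. For every arc $(a,b)$ and every set $U$ of ancestors of $a$, we derive a D-sequent with target $C_{ab}$, empty order constraint, and conditional contained in $1_U$. We proceed in order of decreasing weight.

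If $b\in U$, use Rule 1. Otherwise, let $U'$ consist of $b$ and the ancestors of $b$ that lie in $U$. The nodes of $U\setminus U'$ are proper descendants of $b$ at distinct depths. So $U'$ has larger weight than $U$.

For every arc $(b,c)$, we therefore already have a D-sequent for $C_{bc}$ with conditional contained in $1_{U'}$. If this conditional assigns $x_b$, join the D-sequent with $(x_b=0,\emptyset)\to C_{bc}$. The resulting D-sequents are consistent, and their conditionals are contained in $1_U$. They cover all clauses resolvable with $C_{ab}$ on $x_b$. Now apply Rule 3 with pivot $x_b$.

There are at most $2^h|F_G|$ pairs of an arc and a set $U$. Each pair accounts for its own D-sequent, at most one join with that D-sequent as a premise, and the first-kind premise of that join. The D-sequents with $U=\emptyset$ make the derivation complete. □

### Propositions of Section 6: Hard Circuits Of Constant Pathwidth

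Fix a full assignment $y$ to $Y$. For $d\in\{0,1\}$, let **wire $d$** be the sequence of variables $x_i^{\,d\oplus y_1\oplus\dots\oplus y_i}$, where $i=0,\dots,n$. The clauses not satisfied by $y$ express the following **constraints**:

- consecutive variables of a wire are equal;
- wire 0 starts with the value 0;
- at least one wire ends with the value 1 (this is $C_{\mathrm{out}}$).

Every quantified variable occurs in at most two constraints. A violated constraint falsifies exactly one clause.

**Proof of Proposition 5.** Unit propagation sets wire 0 to 0, starting from its first variable. Then $C_{\mathrm{out}}$ sets the last variable of wire 1 to 1, and propagation sets all of wire 1 to 1. This is a solution, and every value in it was forced. Any set of decisions on $Y$ thus extends to a solution, and no decision on $X$ is ever made. □

A **decision list** for a function of $Y$ is a sequence of assignments, each labeled 0 or 1. Every full assignment $y$ must contain one of them, and the label of the first one it contains must be the value of the function at $y$. The following bound is a standard restriction argument.

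**Lemma 3.** *A decision list for the parity of $n$ variables has length at least $(3/2)^n$.*

*Proof.* Form $\sigma$ by independently setting each variable to 0, setting it to 1, or leaving it unassigned, each with probability $1/3$. Consider the first entry of the list compatible with $\sigma$. It must assign every variable left unassigned by $\sigma$. Otherwise, two full assignments of different parity extend both $\sigma$ and this entry, and they get the same label.

So for every $\sigma$, some entry is compatible with $\sigma$ and assigns all variables that $\sigma$ leaves unassigned. For a fixed entry, this event has probability exactly $(2/3)^n$, since each variable has two allowed outcomes out of three. The union bound gives the claim. □

**Proof of Proposition 6.** We extract a decision list for parity whose length is at most the size of the derivation.

In a solution, exactly one of $x_i^0,x_i^1$ is 1 for each $i$, and so $y_i=x_i^0\oplus x_{i-1}^0$. Hence an assignment to $X$ works for at most one $y$. The conditional of a D-sequent produced by the witness rule therefore assigns all of $Y$. Call these values of $y$ *exceptional*. Put them at the head of the list, labeled by their parity.

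Now fix a non-exceptional $y$. Let $p_y$ be the point that extends $y$ by setting all of $X$ to 0. It is the only point extending $y$ that falsifies $C_{\mathrm{out}}$ and no other clause.

Start with any D-sequent and a critical point for it that extends $y$. Apply Proposition 1 repeatedly, moving to a premise each time. We call this a *trace*. A trace never meets the witness rule, since $y$ is not exceptional. A flip repairs the one violated constraint and can violate only the other constraint containing the pivot. So after a flip, either Proposition 1(c) applies or the point is the solution. Since premises come earlier in the derivation, every trace ends with a flip that produces the solution.

Let $L$ consist of the third-kind D-sequents with target $C_{\mathrm{out}}$ whose conditionals set no quantified variable to 1, in the order of derivation. The point $p_y$ is critical for a member of $L$ iff $y$ contains the free part of its conditional. In this case, say that the member *matches* $y$. The trace that starts with $\emptyset\to C_{\mathrm{out}}$ and $p_y$ reaches a matching member before its first flip. So one exists.

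Let $S$ be the first member of $L$ matching $y$, and let $v\in\{x_n^0,x_n^1\}$ be its pivot. Consider the trace that starts with $S$ and $p_y$. After the first flip, it never falsifies $C_{\mathrm{out}}$ again. If it did, the point would be $p_y$, and the trace would reach an earlier matching member of $L$.

By induction, every later violated constraint and every later pivot thus belongs to the wire of $v$. The other wire keeps the value 0 to the end. In the solution, wire 1 has the value 1. So $v$ lies on wire 1, which means that $v=x_n^{\,1\oplus y_1\oplus\dots\oplus y_n}$.

Append to the list the free parts of the conditionals of $L$, in order. Use label 0 for pivot $x_n^1$ and label 1 for pivot $x_n^0$. The result is a decision list for parity, and Lemma 3 applies. □

### Propositions of Section 7: Adding Arbitrary Implied Clauses

We use the theorem of [10, 13]. *For every $d$ there is $\gamma>0$ such that, for all large $n$, depth-$d$ Frege refutations of $\mathit{PHP}_n$ have size at least $2^{n^\gamma}$.* It applies to refutations in the propositional sequent calculus that have initial sequents $\vdash K_j$ and contain only clauses, literals and constants.

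**Proof of Proposition 7.** We turn a complete derivation of size $s$ into such a refutation of size polynomial in $s$ and $n$.

Since $\exists X[P_n]\equiv\mathit{true}$, every added clause is an $X$-clause. So every clause of the final formula is a target, and there are at most $s$ clauses.

Let $S$ be a D-sequent $(q,H)\to C$, and let $j$ be a full assignment to $X$ compatible with $q$. Write $q_Y$ for the set of free literals made true by $q$. By induction along the derivation, we derive the sequent
$$\Sigma(S,j):\qquad q_Y,\ H_j\ \vdash\ C_j .$$
There are only polynomially many $j$. We freely use valid sequents that have literals and at most one other clause on the left, and at most two clauses on the right. Such a sequent has a cut-free proof of polynomial size: decompose the clauses on the right, then split the clause on the left.

For Rules 1 and 2, $\Sigma(S,j)$ is a valid sequent of this form. Rule 6 is weakening. Rule 5 is a cut on $C''_j$. A join at a free variable is a cut on that variable. For a join at a quantified variable, $j$ is compatible with one premise, and we weaken its sequent.

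Now let $S$ be of the third kind, with pivot $v$ and premises $S_i$ equal to $(q_i,H_i)\to C_i$ for $i=1,\dots,k$. If $j$ satisfies the literal of $v$ in $C$, then $C_j$ is *true* and we are done. Otherwise, by the proviso of Rule 3, $q$ does not assign $v$. So the assignment $j'$ obtained from $j$ by flipping $v$ is also compatible with $q$.

Put $\Gamma=q_Y,H_j$. Say that a clause $B$ is *carried* once we have derived $\Gamma\vdash C_j,B_{j'}$. We proceed in three steps.

1. The clause $C$ is carried, since $C_{j'}$ is *true*. Let $B$ be any clause not resolvable with $C$ on $v$. Then $B_j\vdash C_j,B_{j'}$ is valid. Indeed, if $(j,y)$ satisfies $B$ and falsifies $C$, while $(j',y)$ falsifies $B$, then $B$ and $C$ are resolvable on $v$. So such a $B$ is carried if $B\in H$ or if $B_j$ is *true*.

2. By consistency, we may number the premises so that $C_l\in H_i$ implies $l>i$. Treat $i=k,\dots,1$ in turn. Each clause of $H_i$ is either $C$, or some $C_l$ with $l>i$, or a clause of $H$ not resolvable with $C$ on $v$. So each is already carried. Cutting these clauses out of $\Sigma(S_i,j')$ shows that $C_i$ is carried.

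3. Let $\ell$ be a literal of $K_{j'}$, and let $B=A_{j'}\vee\overline\ell$. Then $B_j$ is *true* and $B_{j'}=\overline\ell$. The clause $B$ belongs to $P_n$. So it is either one of the $C_i$ or not resolvable with $C$ on $v$, and in both cases it is carried. Thus we have $\Gamma\vdash C_j,\overline\ell$ for every literal $\ell$ of $K_{j'}$. Together with the initial sequent $\vdash K_{j'}$, these give $\Gamma\vdash C_j$, which is $\Sigma(S,j)$.

Each $\Sigma(S,j)$ thus costs polynomially many symbols.

Finally, fix any $j$ and take the consistent set of D-sequents that makes the derivation complete. Their conditionals are empty, and the clauses can be ordered so that each order constraint contains only clauses later than its target. Going through the clauses from last to first, we obtain $\vdash B_j$ for every clause $B$ by cuts. In particular, we obtain $\vdash\overline\ell$ for every literal $\ell$ of $K_j$. With $\vdash K_j$, this gives the empty sequent.

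So $(sn)^{O(1)}\ge2^{n^\gamma}$, and the claim holds for any positive $\delta<\gamma$. □
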